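# A superpolynomial lower bound for solving monotone inequalities over symmetric cones from their violations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system $f(x)\preceq 0$ under the order induced by a symmetric cone of dimension $n$ and rank $r\ge 2$. The map $f$ is monotone and 1-Lipschitz, $\|f(0)\|\le 1$, and some solution lies in the unit ball. Smoothing-type algorithms replace the equivalent equation $f(x)_+=0$ by a smooth one. We show that working with $f(x)_+$ alone has an unavoidable cost. Let $k=\lfloor\log_2 r\rfloor$ and $\log_2(1/\varepsilon)\ge Ck^4$, where $C$ is an absolute constant. A method that observes only $f(x)_+$ and its local behavior needs more than $(\log_2(1/\varepsilon)/(150k^2))^k$ queries in the worst case to reach $\|f(x)_+\|\le\varepsilon$. This holds for randomized methods and for smooth, strictly feasible systems. In contrast, $O(n\log(1/\varepsilon))$ exact values of the smoothed residual suffice. For fixed rank, the exponent $k$ is exact on the systems we construct.

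**AMS subject classifications:** 90C33, 90C60, 65K10.

**Keywords:** symmetric cone; monotone inequalities; smoothing function; oracle complexity; lower bound

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and the trace inner product. Its cone of squares $K$ is a symmetric cone [1]. We write $x\preceq y$ when $y-x\in K$, and $x_+$ for the projection of $x$ onto $K$. Consider the system

$$f(x)\preceq 0, \tag{1.1}$$

where $f:V\to V$ is monotone, that is, $\langle f(x)-f(x'),x-x'\rangle\ge0$ for all $x,x'$. We call $f(x)_+$ the *violation* at $x$. The solutions of (1.1) are exactly those of

$$f(x)_+=0. \tag{1.2}$$

One established approach to systems of inequalities works directly with the violation, for instance by applying a trust-region method to a least-squares reformulation [2,3]. Another approach smooths (1.2) first [4]. Lu and Zhang [5] carried the second approach over to symmetric cones. They use an auxiliary variable for $f(x)$ and the function

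$$\phi(\mu,y)=y+\sqrt{y^2+4\mu^2e}. \tag{1.3}$$

The reason given in [5] for smoothing is that (1.2) is not differentiable. Newton methods for nonsmooth equations are well developed, so one might hope to improve the approach by removing both the smoothing and the auxiliary variable. However, these devices also preserve information. For $\mu>0$, the value $w=\phi(\mu,y)$ determines $y=w/2-2\mu^2w^{-1}$, whereas $y_+$ forgets the slack in the satisfied inequalities. This raises the question: *can monotone inequalities be solved efficiently from their violations alone?*

We show that the answer is negative at high accuracy. Let $\mathcal F$ be the class of monotone, 1-Lipschitz maps $f:V\to V$ such that $\|f(0)\|\le1$ and (1.1) has a solution of norm at most 1. Call $x$ an *$\varepsilon$-solution* if $\|f(x)_+\|\le\varepsilon$. Suppose that $r\ge2$, $k=\lfloor\log_2r\rfloor$ and $\log_2(1/\varepsilon)\ge Ck^4$. Theorem 4.1 shows that finding an $\varepsilon$-solution for every $f\in\mathcal F$ from local information about the violation takes more than

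$$\left(\frac{\log_2(1/\varepsilon)}{150k^2}\right)^{k}$$

queries. With exact values of $\phi(\mu,f(x))$, for any one $\mu>0$, a classical cutting-plane argument needs only $O(n\log(1/\varepsilon))$ queries (Theorem 5.1).

Thus, already in rank four, no method based on violations converges linearly with constants uniform over $\mathcal F$. For $K=\mathbb R^n_+$ and $\varepsilon=2^{-n}$, the two bounds are $n^{(1-o(1))\log_2n}$ and $O(n^2)$.

The usual lower bounds for monotone problems, including the recent higher-order bounds [6], concern oracles that return the whole operator. Cutting planes rule out a bound of the above kind for such oracles. In convex optimization, even replacing subgradients by suitable binary queries costs only a polynomial factor [7]. Bei, Chen and Zhang [8] proved an exponential bound for linear inequalities when the oracle names one adversarially chosen violated constraint. They noted that their problem becomes easy if all violated constraints are named. Over the orthant, our oracle gives all violated constraints, together with their values and derivatives.

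The closest results in form concern Tarski fixed points. Etessami et al. [9] obtained a squared-logarithmic bound from two nested binary searches. Chen et al. [10] obtained a superpolynomial bound by an inductive construction starting from binary search. The maps in those works are order preserving, and their values are fully observed. We also use nested searches. The new ingredient is a way to realize them in a monotone operator, with the outcome of each comparison concealed in the slacks. To our knowledge, no superpolynomial bound was known for the present problem.

Section 2 fixes the model and proves two basic results. Section 3 constructs the hard systems, and Section 4 proves the lower bound. Section 5 gives upper bounds for comparison, and Section 6 contains final remarks.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras and the oracle

We use the following standard facts; see [1] for background. A Jordan frame $\{c_1,\dots,c_r\}$ is orthonormal and sums to $e$, and

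$$\Big(\sum_i\lambda_ic_i\Big)_+=\sum_i\max\{\lambda_i,0\}\,c_i .$$

We have $\|e\|=\sqrt r$, and $\|x\|\le1$ implies $x\preceq e$. The cone $K$ is self-dual. Every $x$ equals $x_+-x_-$ with $x_\pm\in K$ orthogonal, and $\|x_+\|$ is the distance from $x$ to $-K$. The map $x\mapsto x_+$ is monotone and 1-Lipschitz, and it is the gradient of $\frac12\|x_+\|^2$.

A *violation method* knows $V$ and $\varepsilon$, and chooses query points adaptively, anywhere in $V$. At a query $x$ it receives the germ at $x$ of the map

$$(f+\varepsilon e)_+ . \tag{2.1}$$

Here two maps have the same germ at $x$ if they agree on a neighborhood of $x$. The method may use randomness and unlimited computation, and it may output a point that it has not queried.

The shift by $\varepsilon e$ only strengthens the oracle. Indeed, (2.1) determines $\psi(f)$, defined through the eigenvalues, for every scalar function $\psi$ that is constant on $(-\infty,-\varepsilon]$. In particular, it determines $f_+$ and all its ordinary or generalized derivatives. The model also covers smoothing functions that vanish below $-\varepsilon$.

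### 2.2 Basic results

We write $|\cdot|_\infty$ for the maximum norm on $\mathbb R^d$. The first result says that a triangular map becomes monotone after a rescaling of its variables.

**Proposition 2.1** *Let $\eta_1,\dots,\eta_d\in V$, and give each index $i$ an integer level $j(i)$. Suppose that $Y_i:\mathbb R^d\to\mathbb R$ depends only on $\xi_i$ and on variables of smaller level, and is $B$-Lipschitz in the latter for $|\cdot|_\infty$. Suppose also that $Y_i-\gamma\xi_i$ is nondecreasing in $\xi_i$, where $\gamma>0$. If $\Lambda\ge\max\{1,dB/\gamma\}$ and $\xi_i(x)=\Lambda^{2j(i)}\langle\eta_i,x\rangle$, then $x\mapsto\sum_iY_i(\xi(x))\eta_i$ is monotone.*

**Proof.** Let $\Delta$ denote differences between two points, and put $\rho_i=\Lambda^{-j(i)}|\Delta\xi_i|$. We have

$$\Delta Y_i\,\Delta\xi_i\ge\gamma|\Delta\xi_i|^2-B|\Delta\xi_i|\max_{j(l)<j(i)}|\Delta\xi_l|,$$

where an empty maximum is zero. Hence

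$$\Big\langle\sum_i\Delta Y_i\,\eta_i,\Delta x\Big\rangle=\sum_i\Lambda^{-2j(i)}\Delta Y_i\,\Delta\xi_i\ge\gamma\sum_i\rho_i^2-\frac{dB}{\Lambda}\max_i\rho_i^2\ge0 .\qquad\square$$

The second result splits a number $s$ into two numbers with mean $s$. A parameter $t$ controls whether their truncations reveal anything about $s$.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $\alpha,\beta$ be the odd $C^\infty$ functions with $\alpha(t)=\chi(2t)$ and $\beta(t)=\chi(2t-1)$ for $t\ge0$. Given an integer $k\ge1$, define the truncations

$$[s]_j=\max\{s,\ j-k-1\},\qquad 0\le j\le k .$$

For $0\le j<k$, put $a_j=3k5^j$ and

$$\hat s=s+(j-k-s)\chi(j-k-s),\qquad g_j(s,t)=\alpha(t)(\hat s-s)+\beta(t)(a_j-\hat s).$$

**Proposition 2.2** *For $|s|\le k5^j$, the $C^\infty$ function $g=g_j(s,t)$ has the following properties.*

(i) *It is odd and nondecreasing in $t$, and $|s\pm g|\le k5^{j+1}$. Moreover, $|\partial_sg|=O(1)$ and $|\partial_tg|=O(k5^j)$, with absolute constants.*

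(ii) *If $t\ge1$, then $s+g=a_j$ and $[s-g]_{j+1}=j-k$. If $t\le-1$, the same holds with the two signs exchanged.*

(iii) *The numbers $[s\pm g]_{j+1}$ depend only on $t$ and $[s]_j$.*

**Proof.** We have $s\le\hat s\le\max\{s,j-k\}\le a_j$. So the coefficients of $\alpha$ and $\beta$ are nonnegative, and their sum is $a_j-s\le4k5^j$. Also, $\hat s$ has a bounded derivative in $s$. This gives (i).

For $t\ge1$ we have $g=a_j-s$, and thus $s-g=2s-a_j\le-k\le j-k$. Together with oddness, this gives (ii).

For (iii), it suffices to take $t\ge0$ and to show that the two numbers are independent of $s$ when $s\le j-k-1$. In that range $\hat s=j-k$. Since $g\ge0$, we have $[s-g]_{j+1}=j-k$. If $t\le1/2$, then $s+g\le\hat s$, so $[s+g]_{j+1}=j-k$. If $t\ge1/2$, then $s+g=\hat s+\beta(t)(a_j-\hat s)$, which does not involve $s$. $\square$

## 3 A family of monotone systems

Let $r\ge2$, and set

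$$k=\lfloor\log_2r\rfloor,\qquad M=\big\lfloor\varepsilon^{-1/(18k^2)}\big\rfloor,\qquad h_j=M^{-3j}.$$

In Sections 3 and 4 we assume $\log_2(1/\varepsilon)\ge Ck^4$, with $C$ a sufficiently large absolute constant. Then $\log_2M\ge Ck^2/19$, so each factor $2^{O(k)}$ arising below is at most $M$.

Take the complete binary tree of depth $k$. We write $o$ for its root, $|v|$ for the depth of a node $v$, and $v+$, $v-$ for its children. Each leaf will carry one inequality, and each internal node $v$ carries a variable $\xi_v$. Let $\xi^v\in\mathbb R^{|v|}$ list the variables of the proper ancestors of $v$, starting at the root.

The idea is that $\xi_v$ must be placed near a hidden position. To learn on which side that position lies, a method must first find the hidden position of a child. The latter changes unpredictably when the ancestors move.

**Hidden positions.** For $\zeta\in\mathbb R^j$, let $\theta(\zeta)=\prod_i\chi(3-4|\zeta_i|)$. This smooth function equals 1 for $|\zeta|_\infty\le1/2$ and vanishes for $|\zeta|_\infty\ge3/4$. The space $\mathbb R^0$ is a single point, of norm zero, at which $\theta=1$.

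A *key* is a pair $(v,p)$ with $|v|=j<k$, $p\in h_j\mathbb Z^j$ and $|p|_\infty\le2M^2$. Give each key a value $\kappa_{v,p}\in\{1,\dots,M\}$. For $\zeta\in\mathbb R^j$ and $z\in\mathbb R$, define

$$b_v(\zeta)=\sum_p\kappa_{v,p}\,\theta\Big(\frac{\zeta-p}{h_j}\Big),\qquad t_v(\zeta,z)=z-b_v(\zeta).$$

Near a given $\zeta$, only the keys with $|\zeta-p|_\infty<h_j$ contribute, and there are at most $2^j$ of them. It follows that

$$0\le b_v\le M^2-1,\qquad b_v(\zeta)=0\ \text{ if }|\zeta|_\infty>3M^2, \tag{3.1}$$

and that

$$t_v\ \text{ is }(M^2/h_j)\text{-Lipschitz for }|\cdot|_\infty . \tag{3.2}$$

**The map.** Starting from $s_o=0$, define for $|v|=j<k$

$$y_v=g_j\big(s_v,t_v(\xi^v,\xi_v)\big),\qquad s_{v\pm}=s_v\pm y_v,\qquad Y_v=y_v+M^{-3}\xi_v .$$

The number $s_v$ depends only on $\xi^v$, and $|s_v|\le k5^{|v|}$ by Proposition 2.2(i).

Assign distinct members $c_w$ of a Jordan frame to the $2^k$ leaves $w$. Let $\eta_{v,w}=\pm1$ if $w$ lies in the subtree rooted at $v\pm$, and $\eta_{v,w}=0$ otherwise. The elements $\eta_v=\sum_w\eta_{v,w}c_w$ are pairwise orthogonal, with norms between 1 and $2^{k/2}$. With $\Lambda=M^{7k}$, put

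$$\xi_v(x)=\Lambda^{2(|v|+1)}\langle\eta_v,x\rangle,\qquad f(x)=\varepsilon\Big(\sum_vY_v(\xi(x))\,\eta_v-e\Big). \tag{3.3}$$

Summing along the path to each leaf gives

$$f(x)+\varepsilon e=\varepsilon\sum_wF_wc_w,\qquad F_w=s_w+M^{-3}\sum_v\eta_{v,w}\xi_v . \tag{3.4}$$

**Theorem 3.1** *For every choice of key values, the map (3.3) is $C^\infty$ and belongs to $\mathcal F$. There is a point $x^*$ with $\|x^*\|\le1$ and $f(x^*)=-\varepsilon e$. Every $\varepsilon$-solution $x$ satisfies $|t_o(\xi_o(x))|\le1$.*

**Proof.** Smoothness is clear. By (3.2), each $t_v$ is $M^{3k-1}$-Lipschitz. Induction on the depth, using Proposition 2.2(i), shows that all $s_v$ and $y_v$ have Lipschitz constants at most $2^{O(k)}M^{3k-1}\le M^{3k}$ in $\xi$. Also, $y_v$ is nondecreasing in $\xi_v$. Proposition 2.1, with $B=M^{3k}$, $\gamma=M^{-3}$ and $d=2^k-1$, shows that $f$ is monotone.

The Lipschitz constant of $f$ is at most

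$$\varepsilon\,2^{2k+1}M^{3k}\Lambda^{2k}\le\varepsilon M^{18k^2}\le1 .$$

By (3.4) and $r<2^{k+1}$, we have $\|f(0)\|\le\varepsilon2^{O(k)}\le1$.

For fixed $\xi^v$, we have $Y_v\le0$ at $\xi_v=0$ and $Y_v\ge0$ at $\xi_v=b_v(\xi^v)$. Working down from the root, we therefore find $\xi^*$ with all $Y_v(\xi^*)=0$ and $|\xi^*|_\infty\le M^2$. The point

$$x^*=\sum_v\Lambda^{-2(|v|+1)}\xi_v^*\,\eta_v/\|\eta_v\|^2$$

satisfies $\xi(x^*)=\xi^*$ and $\|x^*\|\le1$. Hence $f(x^*)=-\varepsilon e$.

At an $\varepsilon$-solution, all $F_w\le2$. The mean of $F_w$ over the leaves in the subtree of $o\pm$ is $\pm Y_o$, so $|Y_o|\le2$. But $t_o>1$ gives $Y_o>3k$, and $t_o<-1$ gives $Y_o<-3k+M^{-2}$. Thus $|t_o|\le1$. $\square$

We now describe what a query reveals. A *probe* consists of an internal node $v$ and a point $(\zeta,z)\in\mathbb R^{|v|}\times\mathbb R$. We call $\zeta$ its *base*. The probe *touches* the keys $(v,p)$ with $|\zeta-p|_\infty<h_{|v|}$. It is answered as follows.

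- If $|t_v(\zeta,z)|>1$, the answer is the sign of $t_v(\zeta,z)$.
- Otherwise the probe is a *hit*, and the answer lists the values of all keys it touches. These determine the germ of $t_v$ at $(\zeta,z)$.

Let $x$ be a query and $\xi=\xi(x)$. From each of the $2^{k-1}$ nodes of depth $k-1$ we make an *ascent*. We probe the current node $v$ at $(\xi^v,\xi_v)$. If this is a hit and $v\ne o$, we continue with the parent of $v$. Otherwise we stop.

**Lemma 3.1** *The point $x$ and the answers in these ascents determine the germ of $(f+\varepsilon e)_+$ at $x$.*

**Proof.** By (3.4), it suffices to determine the germ of $\max\{F_w,0\}$ at $\xi$ for each leaf $w$.

*Case 1. Some ancestor $u$ of $w$ has $\eta_{u,w}\xi_u>3M^2$.* By (3.1), we have $\eta_{u,w}t_u>1$ near $\xi$. So the child $u'$ of $u$ on the path to $w$ has $s_{u'}=a_{|u|}$ there. Again by (3.1), $b_v$ vanishes near $\xi^v$ for every internal node $v$ strictly below $u$. Hence the germ of $F_w$ is independent of all keys.

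*Case 2. There is no such ancestor.* The linear term in (3.4) is at most $3k/M$ at $\xi$, and so is less than 1 nearby. Replacing $s_w$ by $[s_w]_k=\max\{s_w,-1\}$ therefore leaves $\max\{F_w,0\}$ unchanged near $\xi$. It remains to determine the germ of $[s_w]_k$.

Consider the ascent from the parent of $w$. If it consists entirely of hits, we know the germs of all $t_v$ on the path to $w$, and hence that of $s_w$. Otherwise it ends with a sign at a node $u$. By Proposition 2.2(ii), this sign determines the germ of $[s_{u'}]_{|u'|}$, where $u'$ is the next node toward $w$. All lower probes on the path were hits. Repeated use of Proposition 2.2(iii) now gives the germ of $[s_w]_k$. $\square$

## 4 Complexity of violation methods

Choose the key values independently and uniformly from $\{1,\dots,M\}$, and fix an integer $q\ge1$.

One difficulty is that a hit reveals neighboring keys, so a method can track a hidden position over short distances. For this reason we count only probes that are well separated. Consider a sequence of probes and a key $\omega=(v,p)$ with $|v|=j$.

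- A probe at $(\zeta,z)$ is *new for $\omega$* if it touches $\omega$, has $|z|\le M^2$, and is at $|\cdot|_\infty$-distance more than $Mh_{j+1}$ from every earlier probe touching $\omega$.
- The key $\omega$ is *opened* if some hit touches it and the first such hit has $|\zeta-p|_\infty\le h_j/2$.
- It is *opened early* if, in addition, fewer than $q$ probes new for $\omega$ precede that hit.

**Lemma 4.1** *A deterministic adaptive procedure that always makes at most $T$ probes opens some key early with probability at most $3\cdot2^{k+q}T^2/M$.*

**Proof.** Fix $\omega=(v,p)$ and condition on all other key values. Probes that do not touch $\omega$ then have fixed answers. In particular, whether $\omega$ is ever touched does not depend on $\kappa_\omega$.

Before the first hit touching $\omega$, every probe touching $\omega$ is answered by a sign. If such a probe is not new, its sign can be predicted. When $|z|>M^2$, it is the sign of $z$, by (3.1). Otherwise the probe lies within $Mh_{j+1}$ of an earlier probe touching $\omega$. By (3.2), the two values of $t_v$ differ by at most 1, so their signs agree.

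Suppose that $\omega$ is opened early. We can then replay the procedure up to the opening probe, given only its index in the sequence and the signs of the preceding new probes. There are at most $T2^q$ possibilities for these data, and hence for the opening probe.

At each possible opening probe, the coefficient of $\kappa_\omega$ in $t_v$ is $-1$. So at most three values of $\kappa_\omega$ make it a hit. The conditional probability of an early opening is thus at most $3T2^q/M$ if $\omega$ is touched, and zero otherwise. At most $2^kT$ keys are touched in any run. Taking expectations and summing over $\omega$ proves the lemma. $\square$

By Lemma 3.1, a deterministic violation method with at most $N$ queries can be simulated by ascents. When it outputs $x$, we add one *final probe*, at the root and at the point $\xi_o(x)$. The resulting procedure makes at most $T=k2^{k-1}N+1$ probes.

**Lemma 4.2** *Suppose that $T\le M/8$, that no key is opened early, and that the output is an $\varepsilon$-solution. Then $2^{k-1}N\ge q^k$.*

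**Proof.** All distances and norms in this proof refer to $|\cdot|_\infty$. For $j=0,\dots,k-1$, we construct a set $P_j$ of $q^{j+1}$ probes of depth $j$, all made during ascents, such that:

(a) their points have norm at most $M^2+j$;

(b) any two of them at the same node are more than $Mh_{j+1}$ apart.

By Theorem 3.1, the final probe is a hit. Hence the unique key of the root is opened. At least $q$ new probes precede its opening, and we take $q$ of them as $P_0$.

Suppose that $P_{j-1}$ has been constructed, where $1\le j\le k-1$. Take one of its probes, at a node $u$ and a point $\zeta\in\mathbb R^j$. In its ascent, this probe followed a hit with base $\zeta$ at a child $v$ of $u$.

We claim that some key $(v,p)$ with $|p-\zeta|_\infty\le2Th_j$ is opened. Choose a point $p\in h_j\mathbb Z^j$ within $h_j/2$ of the base of the hit. If the hit is the first one touching $(v,p)$, then this key is opened. If not, pass to an earlier hit touching $(v,p)$ and repeat. Each repetition moves backward in time and changes the base by at most $3h_j/2$. So the process ends after fewer than $T$ repetitions. By (a) and $2Th_j\le1$, every lattice point encountered has norm at most $2M^2$, and therefore does define a key. This proves the claim.

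Select $q$ probes that are new for the opened key and precede its opening. They are pairwise more than $Mh_{j+1}$ apart. Their bases lie within

$$(2T+1)h_j\le Mh_j/3\le1$$

of $\zeta$, and their last coordinates have absolute value at most $M^2$. So they satisfy (a).

Do this for each member of $P_{j-1}$. Members at different nodes produce probes at different nodes. Distinct members at the same node are more than $Mh_j$ apart, so the bases of the probes they produce are more than $Mh_j/3>Mh_{j+1}$ apart. The selected groups are therefore disjoint, and their union $P_j$ satisfies (b).

The ascents contain at most $2^{k-1}N$ probes of depth $k-1$, while $|P_{k-1}|=q^k$. $\square$

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $K$ be a symmetric cone of rank $r\ge2$, let $k=\lfloor\log_2r\rfloor$, and let $\log_2(1/\varepsilon)\ge Ck^4$. Consider a possibly randomized violation method that makes at most $N$ queries, where*

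$$N\le\left(\frac{\log_2(1/\varepsilon)}{150k^2}\right)^k .$$

*Then there is a $C^\infty$ map $f\in\mathcal F$, with $f(x^*)=-\varepsilon e$ for some $\|x^*\|\le1$, on which the method outputs an $\varepsilon$-solution with probability at most $1/10$.*

**Proof.** Let $m=\log_2M$ and $q=\lfloor m/4\rfloor$. For large $C$,

$$\frac q2\ge\frac{\log_2(1/\varepsilon)}{144k^2}-1\ge\frac{\log_2(1/\varepsilon)}{150k^2}.$$

Hence $2^{k-1}N\le q^k/2$ and $T\le kq^k$. Since $k\le\sqrt{19m/C}$, a large $C$ also ensures that

$$T\le km^k\le M^{1/8}\le M/8,\qquad 3\cdot2^k\le M^{1/4}.$$

Fix the random choices of the method. By Lemma 4.2, it can succeed only if some key is opened early. By Lemma 4.1, this event has probability at most

$$3\cdot2^{k+q}T^2/M\le M^{-1/4}\le1/10 .$$

Now average over the random choices of the method. There are finitely many assignments of key values, and at least one has success probability at most $1/10$. By Theorem 3.1, the corresponding $f$ has the stated properties. $\square$

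## 5 Upper bounds

We first show that the difficulty in Theorem 4.1 comes from the missing slacks. The argument combines regularization with the classical cutting-plane approach to monotone problems [11].

**Theorem 5.1** *Let $f\in\mathcal F$, $0<\varepsilon\le1/2$ and $\mu>0$. An $\varepsilon$-solution can be found from $O(n\log(1/\varepsilon))$ exact values of $\phi(\mu,f(x))$.*

**Proof.** As noted in Section 1, these values determine $f(x)$. Let $\nu=\varepsilon^2/64$ and $G(x)=f(x)+x_++\nu x$. This map is 3-Lipschitz and $\nu$-strongly monotone, so it has a zero $\hat x$.

Let $x^*$ be a solution of (1.1) in the unit ball, and put $y^*=f(x^*)$. Then $y^*\preceq0$ and $\|y^*\|\le2$, so $-\langle y^*,\hat x\rangle\le2\|\hat x_+\|$. Substituting $f(\hat x)=-\hat x_+-\nu\hat x$ into $\langle f(\hat x)-y^*,\hat x-x^*\rangle\ge0$ gives

$$\nu(\|\hat x\|^2-\|\hat x\|)\le-\|\hat x_+\|^2+3\|\hat x_+\|+2\le17/4 .$$

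Hence $\|\hat x\|\le32/\varepsilon$ and $\|f(\hat x)_+\|\le\nu\|\hat x\|\le\varepsilon/2$.

Start with the ball of radius $33/\varepsilon$ about the origin. At each step, query the centroid $x$ of the current body, and stop if it is an $\varepsilon$-solution. Otherwise $\|x-\hat x\|>\varepsilon/2$, and we keep the points $z$ with $\langle G(x),x-z\rangle\ge0$.

The ball of radius $\nu\varepsilon/6$ about $\hat x$ is always kept, because for $z$ in that ball

$$\langle G(x),x-z\rangle\ge\nu\|x-\hat x\|^2-3\|x-\hat x\|\,\nu\varepsilon/6>0 .$$

By Grünbaum's theorem [12], a cut through the centroid keeps at most a fraction $1-\exp(-1)$ of the volume. The bound follows. $\square$

Violations do suffice if a cost polynomial in $1/\varepsilon$ is acceptable. The following iteration is an anchored extragradient step [13] applied to $f_+$, with anchor $e$. Since $f_+$ need not be monotone, we analyze it through a Lyapunov function for perturbed best-response dynamics [14].

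**Theorem 5.2** *Let $f\in\mathcal F$, $0<\varepsilon\le1$, $\lambda=14\sqrt r/\varepsilon^2$ and $\tau=1/(2\lambda)$. Starting from $x=e$, repeatedly replace $x$ by $x'$, where*

$$\tilde x=x+\tau(e-x)-\tfrac12f(x)_+,\qquad x'=x+\tau(e-x)-\tfrac12f(\tilde x)_+ .$$

*After $\lceil2\lambda\ln(2\lambda\sqrt r)\rceil$ steps, $x$ is an $\varepsilon$-solution.*

**Proof.** Put $u=e-x$ and $u'=e-x'$. Let $y,\tilde y,y'$ be the values of $f$ at $x,\tilde x,x'$, and put $z=\lambda y_+$ and $\tilde z=\lambda\tilde y_+$. Then $u'=u+\tau(\tilde z-u)$, so $u\in K$ throughout. Define

$$L(u,p)=\langle f(e-u),p-u\rangle+\frac{\|u\|^2-\|p\|^2}{2\lambda},\qquad\Theta(u)=\max_{p\in K}L(u,p)=L(u,z).$$

We have three inequalities:

$$\begin{aligned}
L(u,\tilde z)&\le\Theta(u)-\|\tilde z-z\|^2/(2\lambda),\\
L(u',\tilde z)&\le(1-\tau)L(u,\tilde z),\\
\Theta(u')&\le L(u',\tilde z)+\lambda\|y'-\tilde y\|^2/2 .
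\end{aligned}$$

The first is strong concavity in $p$. The second follows from $\tilde z-u'=(1-\tau)(\tilde z-u)$, convexity of the squared norm, and the monotonicity inequality $\langle y'-y,\tilde z-u\rangle\le0$. The third holds because $\frac\lambda2\|(\cdot)_+\|^2$ has a $\lambda$-Lipschitz gradient, equal to $\tilde z$ at $\tilde y$.

Since $\|y'-\tilde y\|\le\tau\|\tilde z-z\|$, these inequalities give $\Theta(u')\le(1-\tau)\Theta(u)$. Initially $\Theta(0)\le2\lambda r$, so $\Theta(u)\le\sqrt r$ after the stated number of steps.

Take $x^*,y^*$ as in the previous proof. Then $u^*=e-x^*\in K$ and $\|u^*\|\le2\sqrt r$. By monotonicity,

$$\langle y,u\rangle\le\langle y,u^*\rangle+\langle y^*,u-u^*\rangle\le2\sqrt r\,(\|y_+\|+2).$$

Also $\frac\lambda2\|y_+\|^2\le\Theta(u)+\langle y,u\rangle$. Thus $7\|y_+\|^2/\varepsilon^2\le5+2\|y_+\|$, which implies $\|y_+\|\le\varepsilon$. $\square$

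Finally, we show that the exponent $k$ is exact for our family. For $Q\ge2$, call a map $Y:\mathbb R^d\to\mathbb R^d$ *$Q$-triangular* if it is $Q$-Lipschitz, $\|Y(0)\|\le Q$, each $Y_j$ depends only on $\xi_1,\dots,\xi_j$, and $Y_j-\xi_j/Q$ is nondecreasing in $\xi_j$. Such a map has a unique zero.

**Lemma 5.1** *Fix an invertible $d\times d$ matrix $A$. The zero of a $Q$-triangular map $Y$ can be found within distance $1/Q$ from $O((\log Q)^{\lfloor\log_2d\rfloor+1})$ values of the componentwise positive part $(AY)_+$. The query points have norm $Q^{O(1)}$, and the values are needed only to accuracy $Q^{-O(1)}$. All constants depend only on $A$.*

**Proof.** We use induction on $d$. For a vector $a\ne0$, let $\ell(a)$ be the position of its last nonzero entry. For each $j$, choose a sign $\sigma_j$ shared by the $j$th entries of at least half the rows $a$ with $\ell(a)=j$. Let $S$ consist of the rows whose last nonzero entry has the chosen sign. Then $|S|\ge d/2$.

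Let $W=\operatorname{span}S$ and $J=\{\ell(w):0\ne w\in W\}$, so that $|J|=|S|$. For $j\in J$, choose $w^j\in W$ with $\ell(w^j)=j$, taking a row of $S$ if possible. Otherwise we may take a combination of rows $a\in S$ with $\ell(a)>j$, by deleting the rows with $\ell(a)<j$ from any representation. The vectors $w^j$ form a basis of $W$. The function $\psi_j=\langle w^j,Y\rangle$ depends only on $\xi_1,\dots,\xi_j$. It is monotone in $\xi_j$, with slope of absolute value $\Omega(1/Q)$.

One query gives $(\psi_j)_+$ at prescribed $\xi_1,\dots,\xi_j$ of size $Q^{O(1)}$. Indeed, for $l=j+1,\dots,d$ in turn, choose $\xi_l$ with sign $\sigma_l$ and a sufficiently large magnitude $Q^{O(1)}$. Then $\langle a,Y\rangle>0$ for all $a\in S$ with $\ell(a)>j$, so these values are observed.

Fix $\xi'=(\xi_l)_{l\notin J}$. Solving the equations $\psi_j=0$, $j\in J$, in increasing order extends $\xi'$ to a point $\Xi(\xi')\in\mathbb R^d$. The map $\Xi$ is $Q^{O(1)}$-Lipschitz, and $\|\Xi(0)\|\le Q^{O(1)}$. For $\xi'$ of size $Q^{O(1)}$, successive bisections compute $\Xi(\xi')$ to any prescribed accuracy $Q^{-O(1)}$ with $O(\log Q)$ queries. With inexact values, each bisection compares $(\psi_j)_+$ with twice the error bound.

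If $|S|=d$, we are done. Otherwise $Y'=(Y_l\circ\Xi)_{l\notin J}$ is $Q^{O(1)}$-triangular. The values of $Y\circ\Xi$ lie in $W^\perp$, on which the entries outside $J$ are linear coordinates. So the rows outside $S$ give $A'Y'$, for a fixed invertible matrix $A'$ of order at most $d/2$. Each value of $(A'Y')_+$ costs $O(\log Q)$ queries, and $\Xi$ maps the zero of $Y'$ to that of $Y$. The induction hypothesis completes the proof. $\square$

**Theorem 5.3** *For fixed rank $r\ge2$ and $\varepsilon\to0$, the worst-case number of queries that violation methods need to find an $\varepsilon$-solution on the family (3.3) is $\Theta(\log^k(1/\varepsilon))$, where $k=\lfloor\log_2r\rfloor$.*

**Proof.** The proof of Theorem 4.1 gives the lower bound. Order the $d=2^k-1$ internal nodes by depth. By the estimates in Theorem 3.1, $Y=(Y_v)$ is $(1/\varepsilon)$-triangular.

Let $A$ have the rows $(\eta_{v,w})_v$ for all leaves $w$ but one. It is invertible, because the vectors $(\eta_{v,w})_w$ form a basis of the vectors with zero sum. The linear map $x\mapsto\xi(x)$ is known and surjective, so the oracle supplies $(AY)_+$ at any point. Lemma 5.1 locates the zero of $Y$ within distance $\varepsilon$ using $O(\log^k(1/\varepsilon))$ queries. At that point $|F_w|\le2kM^{3k}\varepsilon\le1$ for all $w$, and hence $f\preceq0$. $\square$

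## 6 Remarks

The formulations (1.1) and (1.2) have the same solutions but different query complexities. Any method for $\mathcal F$ over all symmetric cones whose cost is polynomial in $n$ and $\log(1/\varepsilon)$ must use information about inequalities that are already satisfied. The smoothing function (1.3) and the auxiliary variable of [5] each retain this information. We make no claim about the iteration complexity of the particular algorithm in [5].

The lower bound concerns high accuracy, and Theorem 5.2 shows that a restriction of this kind is necessary. Our examples are smooth, but their higher derivatives are not bounded uniformly in $\varepsilon$, and they are not strongly monotone on $V$. Theorem 5.3 is sharp only for the constructed family. We do not know whether $(n\log(1/\varepsilon))^{O(\log r)}$ violation queries suffice for all of $\mathcal F$.

## References

1. Faraut, J, Korányi, A: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
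2. Dennis, JE, El-Alem, M, Williamson, K: A trust-region approach to nonlinear systems of equalities and inequalities. SIAM J Optim. **9**, 291–315 (1999)
3. Macconi, M, Morini, B, Porcelli, M: Trust-region quadratic methods for nonlinear systems of mixed equalities and inequalities. Appl Numer Math. **59**, 859–876 (2009)
4. Huang, ZH, Zhang, Y, Wu, W: A smoothing-type algorithm for solving system of inequalities. J Comput Appl Math. **220**, 355–363 (2008)
5. Lu, N, Zhang, Y: A smoothing-type algorithm for solving inequalities under the order induced by a symmetric cone. J Inequal Appl. **2011**, 4 (2011)
6. Jiang, R, Yoon, T: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
7. Basu, A, Jiang, H, Kerger, P, Molinaro, M: Information complexity of mixed-integer convex optimization. arXiv:2308.11153 (2023)
8. Bei, X, Chen, N, Zhang, S: Solving linear programming with constraints unknown. arXiv:1304.1247 (2013)
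9. Etessami, K, Papadimitriou, C, Rubinstein, A, Yannakakis, M: Tarski's theorem, supermodular games, and the complexity of equilibria. In: Innovations in Theoretical Computer Science (2020)
10. Chen, X, Gao, R, Li, Y, Rubinstein, A, Yannakakis, M: Tarski fixed points in quasi-FPT queries. arXiv:2610.07055 (2026)
11. Lüthi, HJ: On the solution of variational inequalities by the ellipsoid method. Math Oper Res. **10**, 515–522 (1985)
12. Grünbaum, B: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J Math. **10**, 1257–1261 (1960)
13. Yoon, T, Ryu, EK: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. arXiv:2102.07922 (2021)
14. Hofbauer, J, Sandholm, WH: Stable games and their dynamics. J Econ Theory **144**, 1665–1693 (2009)
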